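# The two-sided uncapacitated transportation problem with conflicts: an approximation threshold of (e−1)/(2e−1) for weakly chordal conflict graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** In the transportation problem with conflicts, every node has a conflict graph that specifies which pairs of partners it may not use together. Ficker, Spieksma and Woeginger approximate special cases of the maximization version, given an algorithm for the problem at a single node. Their results need unit supplies or unit capacities. We determine how far this approach extends in the uncapacitated problem with arbitrary supplies and demands and node-dependent conflicts on both sides. Let $\tau=(e-1)/(2e-1)\approx0.3873$. We show that every ratio above $\tau$ is NP-hard to achieve, even if all conflict graphs are cographs and all single-node problems can be solved exactly. Conversely, a $\beta$-approximation for the single-node problems yields a deterministic $(\tau\beta-\varepsilon)$-approximation. Hence, unless P = NP, the approximation threshold is exactly $\tau$ for cographs and for weakly chordal conflict graphs.

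**Keywords** Transportation problem · Conflict graph · Hardness of approximation · Configuration LP

## 1 Introduction

A transportation plan ships goods from suppliers to locations. In many applications, a participant cannot deal with two particular partners at once. A hospital room cannot take patients of different gender (Vancroonenburg et al. 2014), and a row in a storage yard cannot hold incompatible containers (Cao 1992). In online marketing, both sellers and customers impose such restrictions (Chen et al. 2016).

Ficker et al. (2021) unify these models in the transportation problem with conflicts (TPC). A single node can already encode the independent set problem, so their approximation theorems assume that the problem at a single node is tractable. If it can be solved exactly, conflicts are one-sided and supplies equal 1, they obtain the ratio $1-1/e$.

We ask what this assumption is worth when supplies are arbitrary and both sides have conflicts. For uncapacitated edges the answer is the constant

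$$\tau=\frac{\rho}{1+\rho}=\frac{e-1}{2e-1},\qquad\text{where }\rho=1-\frac1e .$$

The rest of this section defines the problem and discusses earlier work. Section 2 states the results. Section 3 proves the hardness result, Sect. 4 gives the matching algorithm, and Sect. 5 concludes.

### 1.1 Problem statement

An instance is a complete bipartite graph $(S\cup D,E)$ with the following data.

- **S, D:** the supply nodes and the demand nodes. Each node $v$ has a *size* $b_v\in\mathbb N$, which is its supply or demand.
- **C, F:** the conflict sets. Each node $v$ has a set of forbidden pairs of nodes on the opposite side. These pairs are the edges of its *conflict graph* $G_v$.
- **E:** the edges. Each edge $uv$ has a weight $w_{uv}\in\mathbb N$ and no capacity.

A vector $x\in\mathbb N^E$ is feasible if, for every node $v$, the total flow at $v$ is at most $b_v$ and the nodes exchanging positive flow with $v$ are independent in $G_v$. The goal is to maximize $\sum w_{uv}x_{uv}$.

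In the notation of Ficker et al. (2021), this is max-TPC$(C_i,F_j,\infty)$. Their convention that total supply equals total demand can be met by adding one node whose edges have weight 0.

### 1.2 Terminology and notation

In the *single-node problem* at $v$, we are given arbitrary nonnegative weights on the edges at $v$ and seek a best feasible solution that uses only these edges. If all neighbours have size 1, this is the problem MWIS-$d$ of Ficker et al. (2021).

A *cograph* is a graph built from single vertices by disjoint unions and complete joins. A graph is *weakly chordal* if neither it nor its complement has an induced cycle of length at least five. Cographs, forests, complete bipartite graphs, interval graphs and split graphs are weakly chordal.

Approximation algorithms run in polynomial time, and their ratios are at most 1. We write $[n]=\{1,\dots,n\}$.

### 1.3 Related literature

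#### 1.3.1 Special cases of TPC

*One-sided conflicts:* Goossens and Spieksma (2009) study the complexity of the minimization version. Vancroonenburg et al. (2014) give a $1/2$-approximation for the maximization version with a complete bipartite conflict graph. For unit supplies, Ficker et al. (2021, Theorem 6) turn a single-node ratio $\beta$ into the ratio $\max\{\beta\rho,\ \beta/(\beta+1)-\varepsilon\}$.

*Two-sided conflicts:* Chen et al. (2016) and Ficker et al. (2021, Theorem 9) treat unit capacities. Their ratios deteriorate with the degree, or with the number of colours, of a conflict graph. Theorem 8 of Ficker et al. concerns uncapacitated edges but assumes unit supplies, so the conflicts of the supply nodes never bind. We know of no earlier approximation threshold for the two-sided problem with arbitrary supplies.

#### 1.3.2 Other related problems

*Separable assignment and coverage:* Fleischer et al. (2011) obtain the ratio $\beta\rho$ for separable assignment, and Calinescu et al. (2011) improve it to $1-e^{-\beta}-\varepsilon$. For exact single-bin algorithms, the limit $1-1/e$ comes from maximum coverage (Feige 1998). Barman et al. (2020) extend this limit to concave coverage. In these problems each node is either a bin or an item. Our smaller threshold arises because a node can be both.

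*Local oracles:* Amano (2022) studies edge sets that must be independent at every vertex of a graph, given an approximate oracle at each vertex. That model has a cardinality objective and no divisible flow.

*Knapsack with conflicts:* Pferschy and Schauer (2017) give an FPTAS for the 0–1 knapsack problem with a weakly chordal conflict graph. We use this result in Corollary 1.

*Techniques:* Our basic test is the two-part partition gadget of Lund and Yannakakis (1994). We compose it along a tree, in the spirit of Halperin and Krauthgamer (2003). The product structure of our blocks resembles the long code (Bellare et al. 1998). The algorithm solves a configuration LP as in Fleischer et al. (2011). Its rounding is a form of contention resolution (Feige and Vondrák 2010), derandomized by the method of Buchbinder and Feldman (2018).

## 2 A preview

Our main result is the following bound.

**Theorem 1** *For every $\varepsilon>0$, it is NP-hard to approximate max-TPC$(C_i,F_j,\infty)$ within $\tau+\varepsilon$, even if all conflict graphs are cographs and all numbers are polynomially bounded.*

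In these instances, every single-node problem can be solved exactly in polynomial time. One follows the union and join decomposition of the cograph and stores the best value for each total amount of flow. So the ratio $1-1/e$ does not extend to the two-sided problem. The next theorem shows that the bound is tight.

**Theorem 2** *Suppose that the single-node problems have a deterministic $\beta$-approximation algorithm. Then, for every $\varepsilon>0$, max-TPC$(C_i,F_j,\infty)$ has a deterministic $(\tau\beta-\varepsilon)$-approximation algorithm.*

**Corollary 1** *For weakly chordal conflict graphs, and also for cographs, max-TPC$(C_i,F_j,\infty)$ has a $(\tau-\varepsilon)$-approximation algorithm for every $\varepsilon>0$. It has no $(\tau+\varepsilon)$-approximation algorithm unless P = NP.*

Informally, the constant arises as follows. Arrange the nodes in levels of rapidly decreasing size. In a perfect solution, every node is attached to a larger node and also serves many smaller ones. Our reduction makes it hard for a node to do both usefully. If a fraction $a$ of a level is attached, the remaining nodes can reach only a fraction $\rho(1-a)$ of the next level. The equation $a=\rho(1-a)$ gives $a=\tau$.

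## 3 Proof of the hardness result

We reduce from Label Cover.

**Given:** A bipartite graph $(J\cup W,E')$ that is regular on each side, and a map $\pi_{jv}:\mathbb Z_g\to\Lambda$ for each edge $jv$. Labelings $f:J\to\mathbb Z_g$ and $f^*:W\to\Lambda$ *satisfy* the edge $jv$ if $\pi_{jv}(f(j))=f^*(v)$.

**Question:** Can all edges be satisfied (a YES-instance), or at most a fraction $\delta$ of them (a NO-instance)?

For every $\delta>0$ there are a constant $g\ge2$ and a fixed finite set $\Lambda$ for which this is NP-hard (Arora et al. 1998; Raz 1998; see Feige 1998 for regularity).

Let $v\in W$ be uniform, and let $j,j'$ be independent uniform neighbours of $v$. In a NO-instance, any two labelings $f,f'$ of $J$ satisfy

$$\Pr\big[\pi_{jv}(f(j))=\pi_{j'v}(f'(j'))\big]\le\delta. \tag{1}$$

To see this, label each $v$ by projecting the $f'$-label of a random neighbour.

Fix $\varepsilon<1$ such that $L=1/\varepsilon$ is an integer. Choose an integer $d$ and $\delta\le1/2$ such that

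$$h=\frac8{d+8}\quad\text{and}\quad\eta=3\cdot2^{-d}+2\delta\quad\text{satisfy}\quad h+\eta+\sqrt\eta\le\varepsilon .$$

### 3.1 A cograph and a random test

Let $\Sigma=(J\times\mathbb Z_g)^d$, $T=\mathbb Z_g^d$ and $R=|T|\ge2^d$. We call the elements of $T$ *colours*. Define a graph $H$ on $\Sigma$ as follows: two distinct sequences are adjacent if, at the first entry where they differ, they have the same vertex of $J$.

For $d=1$, the graph $H$ is a disjoint union of $|J|$ cliques. For larger $d$, it arises by repeatedly substituting this graph into itself. Hence $H$ is a cograph, and its independent sets have at most $|J|^d=|\Sigma|/R$ elements.

For $s\in\Sigma$ and $t\in T$, let $s+t$ be the result of adding $t$ to the labels in $s$. The map $s\mapsto s+t$ is an automorphism of $H$. Every labeling $f$ of $J$ gives a proper colouring of $H$,

$$\chi_f\big((j_1,a_1),\dots,(j_d,a_d)\big)=\big(a_1-f(j_1),\dots,a_d-f(j_d)\big),$$

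and $\chi_f(s+t)=\chi_f(s)+t$.

We next define a random set $X\subseteq\Sigma$. Draw $v,j,j'$ as in (1) and a uniform subset $\Lambda'\subseteq\Lambda$, and put

$$X_1=\{(j,a):\pi_{jv}(a)\in\Lambda'\}\cup\{(j',a):\pi_{j'v}(a)\notin\Lambda'\}.$$

To draw $X_m$, first draw $X_1$. Then, for each $\omega\in X_1$, draw an independent copy of $X_{m-1}$ and prefix its elements with $\omega$. Let $X=X_d$. This set is a function of a uniform seed from a set of polynomial size.

**Lemma 1**

*(a) We have $|X|\le M:=(2g)^d$, and $\Pr[s\in X]\le R/|\Sigma|$ for each $s\in\Sigma$.*

*(b) If $f,f^*$ satisfy all edges, then $X$ always contains an $s$ with $\chi_f(s)=0$.*

*(c) In a NO-instance, each independent set of $H$ meets $X$ with probability at most $h$.*

*Proof* We have $|X_1|\le2g$. By regularity, each pair lies in $X_1$ with probability at most $1/|J|$. This gives (a). Under the assumption of (b), the set $X_1$ contains $(j,f(j))$ or $(j',f(j'))$, so (b) follows by induction.

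For (c), we prove the bound $8/(m+8)$ for depth $m$ by induction. The case $m=0$ is trivial. The first entries of an independent set lie in $\{(j,f(j)):j\in J\}$ for some labeling $f$. The continuations of each first entry form an independent set of depth $m-1$.

Let $Z\in\{0,1,2\}$ be the number of pairs of the form $(j,f(j))$ in $X_1$. Then $\mathbb E Z\le1$. If the two projected labels in (1), with $f'=f$, differ, then $Z=0$ with probability $1/4$. So $\Pr[Z\ge1]\le7/8$. With $q=8/(m+7)$, the probability of meeting $X_m$ is at most

$$\mathbb E\big[1-(1-q)^Z\big]=(q-q^2)\,\mathbb EZ+q^2\Pr[Z\ge1]\le q-\frac{q^2}8\le\frac8{m+8}.\qquad\square$$

### 3.2 The construction

The nodes are grouped into *blocks*, which form a rooted tree with levels $0,\dots,L$. Level $\ell$ has a set $\Delta_\ell$ of *directions*, given by

$$\Delta_0=\{1\},\qquad\Delta_{\ell+1}=\Delta_\ell\times[M]\times\Lambda .$$

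A *role* at level $\ell$ is a pair $(i,t)\in\Delta_\ell\times T$. A *key* is a triple $(i,t,a)$ consisting of a role and a label $a\in\mathbb Z_g$.

A block at level $\ell$ is a copy of $\Sigma^{\Delta_\ell}\times J\times[N_\ell]$, where $N_\ell=|\Delta_\ell|MRg$. We call $z$ the *position* of the node $(z,j,c)$.

A block $B$ at level $\ell<L$ has one child $B'$ for each outcome of the following uniform choices. The three items are independent.

1. A position $y\in\Sigma^{\Delta_\ell}$, a colour $t\in T$ and a seed for $X$. List the distinct elements of $X+t$ as $s_1,\dots,s_{|X|}$.
2. A vertex $v\in W$ and independent neighbours $j_r$ of $v$, one for each $r\in T$.
3. A bijection $\psi:\Delta_\ell\times[M]\times T\times\mathbb Z_g\to[N_\ell]$.

The child $B'$ has a *port* $(i,\mu,r,a)$ for every $i\in\Delta_\ell$, $\mu\le|X|$, $r\in T$ and $a\in\mathbb Z_g$. This port has three attributes:

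- its *owner* is the node $(y^{i\leftarrow s_\mu},\,j_r,\,\psi(i,\mu,r,a))$ of $B$, where $y^{i\leftarrow s}$ is $y$ with coordinate $i$ replaced by $s$;
- its *key* is $(i,t,a)$, a key at level $\ell$;
- its *role* is $\big((i,\mu,\pi_{j_rv}(a)),\,r\big)$, a role at level $\ell+1$.

Distinct ports of $B'$ have distinct owners. The *direction* of a port is the first component of its role. The root block has no ports.

Let $n_\ell$ be the number of nodes at level $\ell$, and let $K=L\sum_\ell n_\ell$. The TPC instance is as follows.

**S, D:** Even levels consist of supply nodes and odd levels of demand nodes. A node at level $\ell$ has size $b_\ell=K^{L+1-\ell}$.

**E:** An edge between a node of a block at level $\ell$ and the owner of a port of that block has weight $1/(n_\ell b_\ell)$. All other edges have weight 0.

**C, F:** Let $u$ be a node of a block $B$. Its neighbours along edges of positive weight are divided into *groups*, one for each role $(i,t)$. Group $(i,t)$ contains the owners of the ports of $B$ with role $(i,t)$. It also contains every child block in which $u$ owns a port with a key $(i,t,\cdot)$. The forbidden pairs of $u$ are:

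- (i) two nodes in different groups;
- (ii) two nodes in child blocks in which the ports of $u$ have different keys;
- (iii) two nodes with positions $z,z'$ in the same child block, if $z_{i'}$ and $z'_{i'}$ are adjacent in $H$, where $i'$ is the direction of the port of $u$ in that block.

Apart from isolated vertices, $G_u$ is the join of its groups. Each group is the disjoint union of some owners and a join over the labels $a$. Each part of this join is a disjoint union of copies of $H$ in which vertices are replaced by independent sets. Thus $G_u$ is a cograph.

Since $d,g,|\Lambda|$ and $L$ are constants, the instance has polynomial size. All numbers remain polynomially bounded when the weights are scaled to integers.

### 3.3 When the instance is a YES-instance

Let $f,f^*$ satisfy all edges. We assign a direction to each block, starting with direction 1 at the root. In a block with direction $i$, the node $(z,j,c)$ receives the key $(i,\chi_f(z_i),f(j))$.

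Consider a child $B'$ of this block. By Lemma 1(b), there is a $\mu$ with $\chi_f(s_\mu)=t$. Give $B'$ the direction $i'=(i,\mu,f^*(v))$. For each $r\in T$, the port $(i,\mu,r,f(j_r))$ has role $(i',r)$, and its key equals the key of its owner. Let this owner exchange $(1-\varepsilon)b_{\ell+1}$ units with every node of $B'$ whose position $z$ satisfies $\chi_f(z_{i'})=r$.

Each node uses only the group of its own role and only ports with its own key. Within a child block it serves a single colour class. So no conflict occurs.

The flow at a node of level $\ell$ is at most $(1-\varepsilon)b_\ell+\varepsilon Kb_{\ell+1}=b_\ell$. Every node outside the root is served, so the solution has value $(1-\varepsilon)L$.

### 3.4 When the instance is a NO-instance

Fix a feasible solution, and delete all flow on edges of weight 0. A node is *attached* if it exchanges flow with the previous level. A port is *active* if its owner exchanges flow with the block of the port.

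By (ii), all active ports of one owner have the same key, which we call the key of that node. Give all other nodes arbitrary keys. A port is *open* if its key equals the key of its owner. Thus active ports are open.

Consider a block $B$. For an active port $P$ of $B$ with direction $i$, let $I_P$ be the set of coordinates $z_i$ of the nodes served through $P$. By (iii), $I_P$ is independent in $H$. Let $O_i$ be the union of the sets $I_P$ in direction $i$, and let $k_i$ be the number of these ports divided by $R$. Then

$$q_i:=|O_i|/|\Sigma|\le k_i .$$

Let $O$ be the set of positions $z$ with $z_i\in O_i$ for some $i$, and define

$$p(B)=1-\prod_i(1-q_i),\qquad k(B)=\sum_ik_i,\qquad Q(B)=\sum_ik_i^2 .$$

The number $p(B)$ is the density of $O$. So the fraction $A(B)$ of attached nodes in $B$ is at most $p(B)$.

On the unit cube, $1-\prod(1-q_i)$ is nondecreasing and 1-Lipschitz in each variable. Since $q_i\le k_i\le1-e^{-k_i}+k_i^2$, we obtain

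$$p(B)\le1-e^{-k(B)}+Q(B). \tag{2}$$

**Lemma 2** *Let $B$ be a block at level $\ell<L$, and let $B'$ be a uniformly random child of $B$. Then*

*(a) $\mathbb E\,k(B')\le1$;*

*(b) $\mathbb E\,Q(B')\le\eta$;*

*(c) $\mathbb E\,p(B')\le\rho\,(1-p(B))+p(B)-A(B)+h\,k(B)+\sqrt{Q(B)}+\eta$.*

*Proof* Throughout, $O$, $O_i$ and $q_i$ refer to $B$. We say that $B'$ *calls* the triple $(z,i,t)$ if its chosen colour is $t$ and $z=y^{i\leftarrow s_\mu}$ for some $\mu$. The ports $(i,\mu,\cdot,\cdot)$ then form the *team* of this triple. The teams partition the ports of $B'$.

A call requires that $y$ agrees with $z$ outside coordinate $i$, that the colour is $t$, and that $z_i-t\in X$. By Lemma 1(a),

$$\Pr[B'\text{ calls }(z,i,t)]\le|\Sigma|^{-|\Delta_\ell|}. \tag{3}$$

This event is independent of $y_i$.

(a) For $Y\subseteq B$, let $k_Y$ be the number of open ports of $B'$ owned by $Y$, divided by $R$. Let $Y(z,i,t)$ be the fraction of the nodes at position $z$ that lie in $Y$ and have a key $(i,t,\cdot)$.

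Condition on $y,t,X$. The owner of each port in the team of $(z,i,t)$ is then uniform among the nodes at position $z$. Summing over $r$ and $a$, this team contributes $Y(z,i,t)$ to the expectation of $k_Y$. By (3),

$$\mathbb E\,k_Y\le|\Sigma|^{-|\Delta_\ell|}\sum_{z,i,t}Y(z,i,t)=\frac{|Y|}{|B|}. \tag{4}$$

Taking $Y=B$ proves (a).

(b) The number $R^2Q(B')$ is at most the number of ordered pairs of open ports with equal direction. Such ports belong to the same team. By (4), pairs of identical ports contribute at most $R$ in expectation.

For two distinct ports, the values of $\psi$ equal any given pair $(c,c')$ with probability at most $2/N_\ell^2$. At the cost of a factor 2, we may therefore take $c$ and $c'$ independent and uniform.

Fix $r,r'\in T$, and sum over all teams and all labels $a,a'$, using (3). Since each node has just one key, pairs of distinct ports with these $r,r'$ contribute at most twice the probability of the following event: for uniform $z,c,c'$, the labels in the keys of $(z,j_r,c)$ and $(z,j_{r'},c')$ have the same projection to $v$.

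Fixing $z,c,c'$ defines two labelings of $J$. So (1) bounds this probability by $\delta$ when $r\ne r'$. For $r=r'$ we bound it by 1. Altogether,

$$\mathbb E\,Q(B')\le\frac{R+2R+2\delta R^2}{R^2}\le\eta .$$

(c) Call $B'$ *exceptional* if one of its active ports is owned by an attached node. Suppose this port is $(i,\mu,r,a)$, so that its key is $(i,t,a)$. By (i), the owner is attached through an active port $P$ of $B$ with role $(i,t)$. Hence $s_\mu\in I_P$, and $X$ meets the independent set $I_P-t$.

For each of the $R\,k(B)$ active ports of $B$, the colour matches with probability $1/R$. By Lemma 1(c),

$$\Pr[B'\text{ is exceptional}]\le h\,k(B). \tag{5}$$

Let $U$ be the set of nodes of $B$ with position outside $O$. Let $Y$ be the set of unattached nodes with position in $O$. By (4),

$$\mathbb E\,k_U\le1-p(B),\qquad\mathbb E\,k_Y\le p(B)-A(B).$$

Suppose $B'$ calls $(z,i,t)$ with $z\notin O$. Then $y\in O$ if and only if $y_i\in O_i$. This has conditional probability $q_i\le\sqrt{Q(B)}$. Repeating the computation of (4) gives

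$$\mathbb E\big[k_U\mathbf 1_{y\in O}\big]\le\sqrt{Q(B)}.$$

If $B'$ is not exceptional, then $k(B')\le k_Y+k_U$. We have $1-e^{-k}\le k$, and the tangent at $k=1$ gives $1-e^{-k}\le1-2/e+k/e$. Therefore

$$1-e^{-k(B')}\le k_Y+1-e^{-k_U}\le k_Y+k_U\mathbf 1_{y\in O}+\Big(1-\frac2e\Big)\mathbf 1_{y\notin O}+\frac{k_U}e .$$

The right-hand side is always nonnegative. Since $\Pr[y\notin O]=1-p(B)$, its expectation is at most

$$p(B)-A(B)+\sqrt{Q(B)}+\rho\,(1-p(B)).$$

Together with (2), (5) and (b), this proves (c). $\square$

*Proof of Theorem 1* All blocks of a level have the same size and the same number of children. Let $p_\ell$ and $A_\ell$ be the averages of $p$ and $A$ over level $\ell$.

By Lemma 2(a) and (b), the averages of $k$ and $Q$ on each level are at most 1 and $\eta$, respectively; both are 0 at the root. Lemma 2(c) and the concavity of the square root give

$$p_{\ell+1}\le\rho(1-p_\ell)+p_\ell-A_\ell+\varepsilon .$$

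Since $A_\ell\le p_\ell$, it follows that

$$(1+\rho)A_\ell\le\rho+\varepsilon+p_\ell-p_{\ell+1}.$$

Sum this over $\ell=0,\dots,L-1$, and use $p_0=0$ and $A_L\le1=\varepsilon L$. We obtain $\sum_{\ell=1}^LA_\ell\le(\tau+2\varepsilon)L$.

The flow between an attached node at level $\ell$ and the previous level is worth at most $1/n_\ell$. So every solution has value at most $(\tau+2\varepsilon)L$, whereas a YES-instance admits the value $(1-\varepsilon)L$. As $\varepsilon$ can be arbitrarily small, the theorem follows. $\square$

## 4 A matching approximation for max-TPC

Delete all nodes of size 0, and order the others by nonincreasing size. In this section an edge is written $uv$ with $u$ before $v$. The algorithm builds disjoint stars in which every leaf exchanges its entire size with an earlier centre.

### 4.1 A configuration LP

A *plan* for $u$ is a feasible solution $z=(z_v)$ that uses only edges from $u$ to later nodes. It is *basic* if $z_v\in\{0,b_v\}$ for all $v$, or if this fails for exactly one $v$ and $\sum_vz_v=b_u$. Refilling the support greedily by weight makes a plan basic without decreasing its value.

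The LP has a variable $y_{u,z}\ge0$ for each node $u$ and each plan $z$ for $u$. With $x_{uv}=\sum_zy_{u,z}z_v$, it reads

$$\max\sum_{uv}w_{uv}x_{uv}\quad\text{s.t.}\quad\sum_zy_{u,z}\le1,\qquad\sum_vx_{uv}+\sum_vx_{vu}\le b_u\quad\text{for all }u .$$

Its value is at least the optimum OPT of the TPC instance.

**Lemma 3** *Under the assumption of Theorem 2, we can compute in polynomial time an LP solution of value at least $(\beta-\varepsilon)\mathrm{OPT}$ that uses only basic plans.*

*Proof* We follow Fleischer et al. (2011). The dual minimizes $\sum_u(q_u+b_up_u)$ over $p,q\ge0$, subject to

$$q_u\ge\sum_v(w_{uv}-p_u-p_v)z_v\qquad\text{for all }u\text{ and all plans }z\text{ for }u .$$

Run the ellipsoid method with the dual objective bounded by a number $V$. To separate, apply the single-node algorithm to the edges with positive coefficients, and make its output basic.

If no violated constraint is found at some point $(p,q)$, then $(p,q/\beta)$ is dual feasible, so $V\ge\beta\,\mathrm{OPT}$. Otherwise, the method generates polynomially many basic plans that support a primal solution of value greater than $V$. Since OPT is an integer, bisection on $V$ to precision $\varepsilon$ suffices. $\square$

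Fix such a solution, and add the zero plan so that $\sum_zy_{u,z}=1$ for each $u$. Define

$$\theta_{uv}=\frac{x_{uv}}{b_v},\qquad\sigma_{uv}=\frac{b_v}{b_u},\qquad\mathrm{in}(v)=\sum_u\theta_{uv},\qquad\mathrm{out}(u)=\sum_v\theta_{uv}\sigma_{uv}.$$

The LP constraints give $\mathrm{in}(u)+\mathrm{out}(u)\le1$.

### 4.2 Removing partial flows

We replace the plans of $u$ by stars with full leaves, together with single edges that will be used adaptively. Neighbours whose size is close to $b_u$ rely more on single edges. To quantify this, put

$$\gamma(\sigma)=\min\{1,\max\{0,3\sigma-1\}\},\qquad\kappa(\sigma)=1-\gamma(\sigma)=\gamma(1-\sigma).$$

Fix $u$ and omit it from the subscripts. Write $\gamma_v=\gamma(\sigma_v)$ and $\kappa_v=\kappa(\sigma_v)$. A set $I$ of later neighbours is *admissible* if it is independent in $G_u$ and $\sigma(I):=\sum_{v\in I}\sigma_v\le1$.

**Lemma 4** *We can compute in polynomial time masses $m_I\ge0$ on admissible sets and numbers $g_v\ge0$ such that, with $m=\sum_Im_I$ and $c_v=\sum_{I\ni v}m_I$,*

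$$c_v\ge\theta_v\kappa_v,\qquad c_v+2g_v\ge\theta_v(1+\gamma_v)\qquad\text{for all }v, \tag{6}$$

$$m\ge1,\qquad\sum_vg_v+2(m-1)\le\mathrm{out}(u). \tag{7}$$

*Proof* The conditions are preserved under convex combinations, so it suffices to treat one basic plan. Let $A$ be the set of its fully used neighbours, and let $\Gamma=\sum_{a\in A}\gamma_a$. We call $\sum g_v+2(m-1)$ the *cost*.

If no neighbour is partially used, put mass 1 on $A$ and set $g_a=\gamma_a/2$. Then (6) holds, and (7) follows from $\gamma_a/2\le\sigma_a$.

Otherwise, let $v$ be the partially used neighbour, and write $\theta,\sigma,\gamma,\kappa$ for its parameters. Then $\sigma(A)+\theta\sigma=1$, and we need cost at most 1. The set $A+v$ exceeds the capacity by $o=(1-\theta)\sigma$.

Call a node $a$ *big* if $\sigma_a>1/3$. A big node has $3\sigma_a\ge1+\gamma_a$, and any other node has $\gamma_a=0$. Hence $A$ contains at most two big nodes, and $\Gamma\le1$. Moreover,

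$$\Gamma+\theta(1+\gamma)\le2. \tag{8}$$

This is immediate if $\Gamma=0$ or $\gamma=0$. Otherwise it follows from $3=3\sigma(A)+3\theta\sigma\ge1+\Gamma+\theta(1+\gamma)$.

*The simple rule.* Put mass 1 on $A$ and mass $\theta\kappa$ on $\{v\}$. Set $g_a=\gamma_a/2$ and $g_v=\theta\gamma$. Then (6) holds, and the cost is $\Gamma/2+\theta(1+\kappa)$. This is at most 1 in each of the following situations.

- $\kappa=0$. Use (8).
- $\Gamma=0$ and $\theta\le1/(1+\kappa)$.
- $\kappa>0$, and some big $a\in A$ has $\sigma_a<o$.

We verify the third situation. Here $3\sigma=1+\gamma$ and $3o=(1-\theta)(1+\gamma)>1$, so $\theta<\gamma$. Also $\Gamma\le1-\theta(1+\gamma)$. If $A$ has two big nodes, this follows from $3\sigma(A)\ge2+\Gamma$. If it has one, this follows from $\Gamma<3o-1$. The cost is therefore at most

$$\tfrac12+\tfrac32\theta(1-\gamma)\le\tfrac12+\tfrac32\gamma(1-\gamma)\le\tfrac78 .$$

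Now assume that none of these situations occurs. Then $\kappa>0$, and $A-a+v$ is admissible for every big $a\in A$.

*Case 1: $\theta\kappa\le\Gamma$.* Let $t_a=\theta\kappa\gamma_a/\Gamma\le\gamma_a$. Put mass $t_a$ on $A-a+v$ for each big $a$, and mass $1-\theta\kappa$ on $A$. Set $g_a=(\gamma_a+t_a)/2$ and $g_v=\theta\gamma$. Then $m=1$, $c_a=1-t_a$ and $c_v=\theta\kappa$, so (6) holds. The cost is $(\Gamma+\theta(1+\gamma))/2$, which is at most 1 by (8).

*Case 2: $\theta\kappa>\Gamma$.* Each $a\in A$ has $\gamma_a<\kappa=\gamma(1-\sigma)$, and hence $\sigma_a<1-\sigma$. We first find $A_1\subseteq A$ with $o\le\sigma(A_1)\le1-\sigma$.

If some $a$ has $\sigma_a\ge o$, take $A_1=\{a\}$. Otherwise $A$ has no big node, so $\Gamma=0$ and $\theta>1/(1+\kappa)$. Since $\sigma(A)=1-\sigma+o\ge o$, we can add nodes to $A_1$ until $\sigma(A_1)\ge o$. At that point $\sigma(A_1)<2o$. Using $3\sigma\le2-\kappa$, we get

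$$\sigma+2o\le\frac{(2-\kappa)(1+3\kappa)}{3(1+\kappa)}\le1,$$

where the last inequality is equivalent to $3\kappa^2-2\kappa+1\ge0$. So $A_1$ is as required.

With $A_2=A\setminus A_1$, both $A_1+v$ and $A_2+v$ are admissible. Let $t=(\theta\kappa-\Gamma)/2$. Put mass $t$ on each of these two sets, mass $\gamma_a$ on $A-a+v$ for each big $a$, and mass $1-\Gamma-t\ge0$ on $A$. Set $g_a=\gamma_a$ and $g_v=\theta\gamma$.

Then $m=1+t$, $c_a=\kappa_a$ and $c_v=\theta\kappa$, so (6) holds. The cost is $\Gamma+\theta\gamma+2t=\theta\le1$. $\square$

### 4.3 Rounding

Fix a rational number $\alpha$ with $\max\{1/3,\tau-\varepsilon\}\le\alpha\le\tau$. Note that $\alpha<2/5$.

At each node $v$, rank the edges from earlier nodes by decreasing weight, breaking ties arbitrarily. A *prefix* at $v$ is an initial segment $\Pi$ of this ranking. Let $\theta(\Pi)$ be the sum of $\theta_{uv}$ over $\Pi$.

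All nodes are initially *free*. We process them in order, and a node may make *offers* to later nodes. An *outcome* records the decisions made so far. We maintain a probability distribution over outcomes, and split an outcome into two copies when an event of a prescribed probability is needed. Node $u$ is processed in three steps.

1. **Accept.** Choose an event of probability $\alpha\,\mathrm{in}(u)$, giving priority to the outcomes in which the best offer to $u$ ranks highest. On this event, $u$ accepts its best offer and is no longer free.
2. **Single offers.** For each later neighbour $v$ in turn, choose an event of probability $\alpha g_v$ on which $u$ is free. Give priority to the outcomes in which the best offer to $v$ ranks lowest, with no offer ranking lowest of all. On this event, $u$ makes an offer to $v$ and is no longer free.
3. **Star offers.** Let $\varphi$ be the probability that $u$ is still free. If it is free, $u$ selects the set $I$ with probability $(1-\alpha)m_I/\varphi$, and no set with the remaining probability. It makes offers to all nodes of the selected set.

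Steps 2 and 3 are well defined, because (7) and $\alpha\ge1/3$ give

$$\varphi=1-\alpha\Big(\mathrm{in}(u)+\sum_vg_v\Big)\ge1-\alpha+2\alpha(m-1)\ge(1-\alpha)m\ge1-\alpha .$$

An accepted offer along $uv$ carries $b_v$ units. A node that accepts makes no offers, and the offers of any other node form an admissible set. So every outcome is a feasible solution.

Offers to a node may be correlated. The next lemma holds regardless, and it also shows that Step 1 is possible.

**Lemma 5** *When $v$ is processed, it has an offer from each prefix $\Pi$ with probability at least $\alpha\,\theta(\Pi)$.*

*Proof* By induction, all earlier nodes could be processed. We maintain a target $\pi_\Pi$, initially 0. When a node $u$ with $uv\in\Pi$ is processed, we update

$$\pi_\Pi\leftarrow\min\{\alpha,\Phi(\pi_\Pi)\},\qquad\Phi(P)=P+\theta\big[\kappa(1-\alpha-P)+\gamma\alpha\big], \tag{9}$$

where $\theta,\kappa,\gamma$ are the parameters of $uv$. The function $\Phi$ is nondecreasing, since $\theta\kappa\le1$.

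We first show that the probability of an offer from $\Pi$ is always at least $\pi_\Pi$. Let $P$ be this probability before $u$ is processed. We may assume $P<\alpha$.

When Step 2 reaches $v$, the probability that $u$ is free and $v$ has no offer from $\Pi$ is at least $\varphi+\alpha g_v-P\ge\alpha g_v$. These outcomes have priority, so Step 2 adds $\alpha g_v$ to the probability of an offer from $\Pi$.

Step 3 acts on disjoint outcomes. It adds at least

$$(\varphi-P)\frac{(1-\alpha)c_v}\varphi\ge c_v(1-\alpha-P).$$

Since $1-\alpha-P\ge1-2\alpha\ge\alpha/2$, condition (6) bounds the total increase from below by

$$\theta\kappa(1-\alpha-P)+\frac\alpha2(c_v-\theta\kappa+2g_v)\ge\theta\big[\kappa(1-\alpha-P)+\gamma\alpha\big].$$

So the new probability is at least $\Phi(P)\ge\Phi(\pi_\Pi)$.

It remains to bound the final target. For $\kappa,s\in[0,1]$, let

$$F_\kappa(s)=\alpha\,\frac{1-e^{-\kappa s}}{1-e^{-\kappa}},\qquad F_0(s)=\alpha s .$$

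Each $F_\kappa$ is concave and at most $\alpha$. The function $F_\kappa/\alpha$ is the distribution function of the density proportional to $e^{-\kappa s}$ on $[0,1]$. Hence $F_\kappa(s)$ is nondecreasing in $\kappa$.

The function $\kappa/(1-e^{-\kappa})=\frac\kappa2+\frac\kappa2\coth\frac\kappa2$ is convex, with values 1 and $1/\rho$ at the ends of $[0,1]$. Also, $\alpha\le\tau$ is equivalent to $\alpha/\rho\le1-\alpha$. Therefore

$$F_\kappa'+\kappa F_\kappa=\frac{\alpha\kappa}{1-e^{-\kappa}}\le\gamma\alpha+\kappa(1-\alpha).$$

By concavity, for $s+\theta\le1$,

$$\Phi(F_\kappa(s))\ge F_\kappa(s)+\theta F'_\kappa(s)\ge F_\kappa(s+\theta).$$

The edges of $\Pi$ are processed by nonincreasing $b_u$, and hence by nonincreasing $\kappa$. Induction now gives $\pi_\Pi\ge F_\kappa(s)$, where $s$ is the sum of the values $\theta$ processed so far and $\kappa$ belongs to the latest edge. At the end, $\pi_\Pi\ge F_0(\theta(\Pi))=\alpha\,\theta(\Pi)$. $\square$

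*Proof of Theorem 2* By Lemma 5 and the priority rule of Step 1, node $v$ accepts an edge of each prefix $\Pi$ with probability at least $\alpha\,\theta(\Pi)$. Summation by parts shows that the expected value accepted at $v$ is at least

$$\alpha\sum_u\theta_{uv}b_vw_{uv}=\alpha\sum_uw_{uv}x_{uv}.$$

So the expected total value is at least $\alpha(\beta-\varepsilon)\mathrm{OPT}$.

To implement the procedure, we store the distribution explicitly. Processing one node multiplies the number of outcomes by a polynomial factor. Afterwards we choose new probabilities for these outcomes by linear programming. We maximize the expected value accepted so far, subject to the following constraints: the probabilities sum to 1, and each prefix $\Pi$ at an unprocessed node has an offer with probability at least $\pi_\Pi$.

The current distribution is feasible for this LP. All unprocessed nodes are free in every outcome, so the analysis needs no other property of the distribution. A basic optimum has at most $|E|+1$ outcomes. Its encoding length is polynomial, because the constraint matrix is 0–1 and the right-hand sides come from (9).

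At the end we return the best stored outcome. Rescaling $\varepsilon$ completes the proof. $\square$

*Proof of Corollary 1* By greedy refilling, the single-node problem at $u$ has an optimum in which at most one neighbour $v$ is partially used. Guess $v$, if it exists, and guess its flow rounded down to an integer of the form $\lceil(1+\varepsilon)^k\rceil$. Delete $v$ and the nodes in conflict with it.

What remains is a 0–1 knapsack problem with a weakly chordal conflict graph, to which the FPTAS of Pferschy and Schauer (2017) applies. So Theorem 2 can be used with $\beta$ arbitrarily close to 1. The hardness follows from Theorem 1, since cographs are weakly chordal. $\square$

## 5 Conclusion

For the uncapacitated two-sided max-TPC with exactly solvable single-node problems, the approximation threshold is $(e-1)/(2e-1)$ unless P = NP. The same threshold holds for cographs and for weakly chordal conflict graphs, and it is approached by solutions that consist of disjoint stars.

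Three questions remain. Our reduction gives different nodes different conflict sets, so it does not settle max-TPC$(C,F,\infty)$. Theorem 2 applies to forests, interval graphs and split graphs, but these classes may admit better ratios. Finally, we have not determined the best dependence on a fixed $\beta<1$.
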